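# Bayesian Learning at Every Depth with ReLU Trace-class Neural Networks in a Window of Weight Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace-class neural network (TNN) priors are defined at infinite width, and it has been suggested that they also admit infinite depth. We study large depth for ReLU networks in scalar Gaussian regression. For each decay exponent $\alpha>1/2$ we identify an explicit interval $(s_-,s_+)$ of weight scales in which the prior explodes with depth, yet the ordinary posterior is consistent for every square-integrable regression function, uniformly over all depths $D\ge4$. For Lipschitz functions the rate is polynomial in the sample size $N$, again uniformly in $D$. The lower endpoint is a sharp threshold: for $s<s_-$ the posterior is consistent when $D=o(N)$, and collapses onto almost constant functions once $D$ exceeds a multiple of $N$. Inside the interval, and for $\alpha>1$, truncation to a width $m\to\infty$ preserves consistency when $m$ is at least a multiple of $D$, and destroys it for non-constant functions when $D$ exceeds a multiple of $m+N$. The range $s\ge s_+$ is left open.

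## 1. Introduction

TNN priors were introduced by Sell and Singh [19]. Their weights are independent Gaussians whose variances decay along rows and columns, so that the network converges strongly as its width grows. Chada, Jasra, Law and Singh [5] used this convergence to build a multilevel Monte Carlo method whose levels are widths. Their analysis keeps the depth fixed. They remark that nothing in the construction should prevent infinite depth, and they ask how depth and width should be balanced.

Earlier work gives reasons for doubt. Deep Gaussian processes can degenerate to constants [6, 7], and the non-constant limits found in [16] are exchangeable in the inputs. Wide ReLU networks make all inputs perfectly correlated [12]. In leaky ReLU networks a Lyapunov exponent separates vanishing from exploding activations [14]. These results concern the prior. Posteriors at large depth have been analysed for linear networks [11] and for activations shaped to be nearly linear [9]. Contraction theorems for ReLU networks, such as [4, 15, 18], fix the depth or tie it to the sample size. This leaves the following question.

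*Can a plain Bayesian ReLU network learn from a number of observations that does not depend on its depth?*

We show that a TNN can, in a regime where its prior diverges. One observation restricts the posterior to the exponentially rare networks with moderate output. Enough of these networks carry a scalar function of the input through all their layers that approximating any given target costs only a further constant factor. The exponentially small probability then cancels in Bayes' formula. To our knowledge, this is the first consistency theorem that is uniform in depth for ReLU networks without skip connections, normalisation or depth-dependent rescaling.

### 1.1. Contributions

- For weight scales in an explicit window we prove consistency uniformly in depth, with a polynomial rate for Lipschitz targets. No tempering, clipping or hyperprior is used.
- We show that the lower end of the window is sharp. Below it, the largest learnable depth is of order $N$. This covers the ReLU prior of [5] for every $\alpha\ge1$.
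- Inside the window, for $\alpha>1$ and depths much larger than $N$, we show that a width of order $D$ is necessary and sufficient.

The change of measure that we use comes from weakly subcritical branching processes in random environment [1]. The sign symmetry of ReLU layers is used as in [10]. Rank-one bottlenecks are known to be favoured by weight decay at large depth [13]. The main new step is a contraction estimate for the whole input space under the changed measure, Lemma 4.3.

### 1.2. Outline

Section 2 describes the model and Section 3 states the results. Section 4 contains the estimates for the prior, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. Model Formulation

In this section we define the posterior and the exponent that governs its behaviour.

Let $\mathsf X\subset\mathbb R^{n_0}$ be compact. The network has $D$ hidden layers of width $m\in\mathbb N\cup\{\infty\}$ and a scalar output:
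$$h_0(x)=x,\qquad h_d=(A_dh_{d-1}+b_d)_+\quad(1\le d\le D),\qquad f=A_{D+1}h_D+b_{D+1}.$$
For $\alpha>1/2$ and $s>0$, the prior $\overline\pi_{D,m}$ draws independent entries
$$A_{ij,d}\sim\mathcal N(0,s^2(ij)^{-\alpha}),\qquad b_{i,d}\sim\mathcal N(0,i^{-\alpha}).$$
The case $s=1$, $m=2^l$ is level $l$ of [5], and a free scale $s$ appears in [19]. Given data $(x_i,y_i)_{i\le N}$ and a known $\sigma>0$, the posterior is
$$\pi_{D,m}(df)\propto\mathcal L(f)\,\overline\pi_{D,m}(df),\qquad \mathcal L(f)=\exp\Big\{-\frac1{2\sigma^2}\sum_{i=1}^N(y_i-f(x_i))^2\Big\}.$$
Constants $c,C>0$ may change from line to line. They may depend on $\alpha,s,\sigma,\mathsf X$, the design law and the target function, but never on $N$, $D$ or $m$.

### 2.1. Rescaled Layers

Put $u_d=(sj^{-\alpha/2}h_{d,j})_j\in\ell^2$ and $v_d=(1,u_d)$. Let $\lambda_j=sj^{-\alpha}$ and $\Lambda=\mathrm{diag}(\lambda_j)$, and let $\mathsf P_m$ project onto the first $m$ coordinates. By homogeneity of the ReLU,
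$$u_d=\mathsf P_m\Lambda(G_dv_{d-1})_+,\qquad f=\xi\cdot v_D,\tag{2.1}$$
where the $G_d$ and $\xi$ are independent infinite arrays of independent standard normals. Since $\sum\lambda_j^2<\infty$, induction gives $\mathbb E|v_d(x)-v_d(x')|^r\le C_{r,d}|x-x'|^r$ for all $r\ge1$. We use the continuous versions supplied by Kolmogorov's criterion.

### 2.2. The Depth Exponent

For independent standard normals $Z_j$, set
$$S=\sum_{j\ge1}\lambda_j^2(Z_j)_+^2 .$$
This variable has a density and has support $[0,\infty)$. If $S\le z$, then $(Z_j)_+\le z^{1/4}/s$ for every $j\le z^{-1/(4\alpha)}$. Hence, for small $z$,
$$\mathbb P(S\le z)\le(3/4)^{\lfloor z^{-1/(4\alpha)}\rfloor},\tag{2.2}$$
and $S$ has finite moments of every real order. The function $t\mapsto\mathbb ES^{-t}$ is strictly convex and tends to infinity in both directions. Define
$$\theta=\arg\min_{t\in\mathbb R}\mathbb ES^{-t},\qquad\rho=\mathbb ES^{-\theta}\le1 .$$
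Write $S=s^2S_*$, so that $S_*$ depends only on $\alpha$, and put
$$s_-=\exp\Big(-\tfrac12\mathbb E\log S_*\Big),\qquad s_+=\exp\Big(-\frac{\mathbb E[S_*^{-1/2}\log S_*]}{2\,\mathbb ES_*^{-1/2}}\Big).$$
Differentiating at $t=0$ and $t=1/2$ shows that $\theta$ has the sign of $s-s_-$, and that $\theta<1/2$ exactly when $s<s_+$. In particular $s_-<s_+$ for every $\alpha>1/2$.

## 3. Main Results

In this section we state the results, under the following assumption on the data.

**(A1)** The $x_i$ are i.i.d. with a law $\nu$ on $\mathsf X$, and $y_i=f_0(x_i)+\sigma\epsilon_i$. Here $f_0\in L^2(\nu)$, and the $\epsilon_i$ are independent standard normals, independent of the inputs.

We measure the error of the whole posterior by
$$\mathcal R(N,D,m)=\mathbb E\iint\min\{1,|f(x)-f_0(x)|\}\,\nu(dx)\,\pi_{D,m}(df),$$
where the expectation is over the data.

**Theorem 3.1 (Learning at every depth).** *Assume (A1) and $s_-<s<s_+$. Then*
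$$\lim_{N\to\infty}\ \sup_{D\ge4}\ \mathcal R(N,D,\infty)=0 .$$
*If $f_0$ is Lipschitz, the supremum is at most $CN^{-c}$.*

**Theorem 3.2 (The threshold).** *Assume (A1), and let $D_N\ge4$.*

1. *If $s<s_-$ and $D_N=o(N)$, or if $s=s_-$ and $\log D_N=o(N)$, then $\mathcal R(N,D_N,\infty)\to0$.*
2. *If $s<s_-$ and $f_0$ is not $\nu$-a.e. constant, there is a $C$ such that $D_N\ge CN$ implies $\liminf\mathcal R(N,D_N,m_N)>0$, for any widths $m_N\le\infty$.*

**Theorem 3.3 (Width and depth).** *Assume (A1) and $s_-<s<s_+$, and let $D_N\ge4$.*

1. *If $\alpha>1$, there is a $C_1=C_1(\alpha,s)$ such that $m_N\ge C_1D_N$ and $m_N\to\infty$ imply $\mathcal R(N,D_N,m_N)\to0$.*
2. *If $f_0$ is not $\nu$-a.e. constant, there is a $C_2$ such that $D_N\ge C_2(m_N+N)$ implies $\liminf\mathcal R(N,D_N,m_N)>0$.*

The negative statements follow from a bound that holds for every data set.

**Proposition 3.4 (Collapse).** *There are $c,C>0$ such that, for all data with $N\ge1$ and all $x,x'\in\mathsf X$:*

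1. *If $s<s_-$, $m\le\infty$ and $D\ge C(N+|y|^2)$, then $\pi_{D,m}(|f(x)-f(x')|>e^{-cD})\le Ce^{-cD}$.*
2. *If $s>s_-$, $m<\infty$ and $D\ge C(m+N+|y|^2)$, then $\pi_{D,m}(f(x)\ne f(x'))\le Ce^{-cD}$.*

**Remark (Choice of scale).** By Jensen's inequality, $\mathbb ES\le1$ implies $s<s_-$. The variance-preserving choice $\mathbb ES=1$ therefore collapses. So does $s=1$ for every $\alpha\ge1$, because then $\mathbb ES\le\pi^2/12$. When $s=1$, the quantity $\mathbb E\log S$ is continuous and decreasing in $\alpha$, and tends to infinity as $\alpha\downarrow1/2$. It vanishes at a single $\alpha_c\in(1/2,1)$, and Theorem 3.1 applies on an interval just below $\alpha_c$. For any $\alpha$, including the range $\alpha>3/2$ in which [5] obtains the canonical cost, it suffices to move $s$ into the window.

**Remark (Multilevel hierarchies).** Suppose that $s>s_-$ and that $D$ is much larger than $N+|y|^2$. By Proposition 3.4, every level with $2^l\le cD$ targets essentially constant functions. Such levels cannot serve as coarse approximations to a posterior that has learned a non-constant function.

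## 4. Trace Class Priors at Large Depth

In this section we give the two estimates behind Theorem 3.1. They match up to a factor that does not depend on the depth.

**Proposition 4.1.** *Let $\theta<1/2$, $g\in C(\mathsf X)$ and $0<\varepsilon\le1$. There are $c(g,\varepsilon)>0$ and $m_0(g,\varepsilon)$ such that, for all $D\ge4$,*
$$\overline\pi_{D,m}(\|f-g\|_\infty\le\varepsilon)\ge c(g,\varepsilon)\,\rho^DD^{-3/2}.$$
*This holds for $m=\infty$ and, if $\alpha>1$, for all $m\ge\max(D,m_0)$. For Lipschitz $g$ one can take $c(g,\varepsilon)=\exp(-C\varepsilon^{-C})$.*

**Proposition 4.2.** *Let $0<\theta<1/2$. Suppose that $m=\infty$, or that $\alpha>1$ and $m\ge C_1D$ with $C_1$ large enough. Then $\mathbb E|v_D(x)|^{-1}\le C\rho^DD^{-3/2}$ for all $x\in\mathsf X$.*

Proposition 4.1 is proved in Appendix A.

### 4.1. The Norm as a Random Walk

Let $\mathcal F_d$ be generated by the first $d$ layers, and let $q_{d-1}$ be any $\mathcal F_{d-1}$-measurable unit vector. Then $G_dq_{d-1}$ is a standard normal sequence independent of $\mathcal F_{d-1}$. Put
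$$X_d=\Lambda(G_dq_{d-1})_+,\qquad S_d=|X_d|^2,\qquad W_d=\sum_{i\le d}\log S_i .$$
The $S_d$ are independent copies of $S$. On $\mathcal F_n$ define $d\widetilde{\mathbb P}=\rho^{-n}e^{-\theta W_n}d\mathbb P$. By the choice of $\theta$, under $\widetilde{\mathbb P}$ the process $W$ is a centred, non-lattice random walk with all exponential moments.

For such a walk, [1, Propositions 2.1 and 2.3] give, for $a,b\ge0$,
$$\widetilde{\mathbb P}\big(a+W_i\ge0\ \forall i\le n,\ a+W_n\in[b,b+1]\big)\le C(1+a)(1+b)(n+1)^{-3/2},\tag{4.1}$$
and, for $n\ge1$,
$$\widetilde{\mathbb P}(\mathcal W)\ge c_0n^{-3/2},\qquad\text{where }\mathcal W=\{W_i\ge0\ \forall i\le n,\ W_n\le1\}.\tag{4.2}$$
For small $n$, (4.2) holds because $\log S$ has full support.

*Proof of Proposition 4.2.* Take $q_d=v_d(x)/|v_d(x)|$, and first let $m=\infty$. Then $|v_d|^2=1+S_d|v_{d-1}|^2$. Hence $|v_D|^2\ge e^{W_D-I}$, where $I=\min_{0\le i\le D}W_i$, and
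$$\mathbb E|v_D|^{-1}\le\rho^D\,\widetilde{\mathbb E}\exp\{\theta I-(\tfrac12-\theta)(W_D-I)\}.$$
By (4.1), the event that $-I\in[a,a+1)$ and $W_D-I\in[b,b+1)$ has probability at most $C(1+a)(1+b)D^{-3/2}$. Summing over integers $a,b\ge0$ proves the claim.

For $m<\infty$ the recursion holds with $S_d^{(m)}=|\mathsf P_mX_d|^2$ in place of $S_d$. Let $\Gamma_d$ be the event that at least $m/4$ of the first $m$ coordinates of $X_d$ are positive. Hoeffding's inequality gives $\mathbb P(\Gamma_d^c)\le e^{-m/8}$. For large $C_1$, the failure of some $\Gamma_d$ thus contributes at most $De^{-m/8}\le C\rho^DD^{-3/2}$.

For small $z\ge m^{-4\alpha}$, the bound (2.2) applies to $S_d^{(m)}$. For small $z<m^{-4\alpha}$, the event $\Gamma_d\cap\{S_d^{(m)}\le z\}$ forces $m/4$ half-normals below $z^{1/4}/s$, so its probability is at most $z^{m/32}$. Each negative moment of $S_d^{(m)}$ on $\Gamma_d$ is therefore bounded for large $m$. Minkowski's inequality also gives
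$$\mathbb E(S_d-S_d^{(m)})^r\le C_rm^{-r(2\alpha-1)},\qquad r\ge1.\tag{4.3}$$
Put $\ell_d=\log(S_d/S_d^{(m)})$ on $\Gamma_d$ and $\ell_d=0$ otherwise, and let $\ell=\sum_{d\le D}\ell_d$. Hölder's inequality yields $\widetilde{\mathbb E}(e^{\ell_d}-1)^r\le C_rm^{-r(2\alpha-1)}$ for large $m$. Since $\alpha>1$ and $m\ge C_1D$, we obtain $\widetilde{\mathbb E}e^{\ell}\le C$ and, taking $r$ large, $\widetilde{\mathbb P}(\ell>1)\le CD^{-3}$.

On $\bigcap_d\Gamma_d$ we have $|v_D|^2\ge e^{W_D-I-\ell}$. The part where $\ell\le1$ is bounded as before. Where $\ell>1$, use $|v_D|^{-1}\le|v_D|^{-2\theta}\le e^{-\theta W_D+\ell/2}$. By Cauchy–Schwarz, this part is at most $\rho^D\widetilde{\mathbb E}[e^{\ell/2};\ell>1]\le C\rho^DD^{-3/2}$. ∎

**Remark (Explosion).** For $s>s_-$ and $m=\infty$, the bound $|v_D|^2\ge e^{W_D}$ and the law of large numbers show that $|f(x)|\to\infty$ in prior probability as $D\to\infty$.

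### 4.2. Alignment of the Inputs

For a map $w:\mathsf X\to\ell^2$ and a standard normal sequence $\zeta$, put
$$\|w\|_{(r)}=\Big(\mathbb E\sup_x|\zeta\cdot w(x)|^r\Big)^{1/r},$$
where suprema run over a countable dense subset of $\mathsf X$. For $p\le1$ the functional $\|\cdot\|_{(p)}^p$ is subadditive. Also $\sup_x|w(x)|\le\|w\|_{(2)}$, and $\|\psi w\|_{(r)}\le\|\psi\|_\infty\|w\|_{(r)}$ for scalar functions $\psi$. We use four further facts; see [3, 17] for the first three.

- **(G1)** For $0<p\le2$, $\|w\|_{(p)}\le\|w\|_{(2)}\le C_p\|w\|_{(p)}$ (equivalence of Gaussian moments).
- **(G2)** Applying to each coordinate of $w$ a 1-Lipschitz function that vanishes at $0$ multiplies $\|w\|_{(2)}$ by at most an absolute constant (Sudakov–Fernique).
- **(G3)** $\|Bw\|_{(r)}\le\|w\|_{(r)}$ for every linear contraction $B$ (Anderson's inequality).
- **(G4)** If $B$ is Hilbert–Schmidt and $G$ is a standard Gaussian array, then $\mathbb E\|BGw\|_{(r)}^r=\mathbb E|B\zeta|^r\,\|w\|_{(r)}^r$.

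For (G4), condition on $\zeta$. The process $(B^\top\zeta)\cdot Gw$ is then distributed as $|B^\top\zeta|\,\zeta'\cdot w$ with $\zeta'$ standard normal, and $|B^\top\zeta|$ has the law of $|B\zeta|$.

**Lemma 4.3.** *Let $t<1/2$ and $0<p<\min(1,1-2t)$. Let $q$ be a unit vector, and let $w:\mathsf X\to q^\perp$ have $\|w\|_{(2)}<\infty$. Put $Z=Gq$ and $X=\Lambda Z_+$, and let $\mathbb E_t$ denote expectation under the density proportional to $|X|^{-2t}$. Define $\Delta$ by*
$$\Lambda\big(G(q+w(x))\big)_+=X+|X|\Delta(x),$$
*and let $\Delta^\perp$ be its component orthogonal to $X$. There are $C$, $\eta_0>0$ and $\kappa_0<1$, independent of $q$ and $w$, such that $\mathbb E_t\|\Delta\|_{(2)}^2\le C\|w\|_{(p)}^2$ and*
$$\mathbb E_t\|\Delta^\perp\|_{(p)}^p\le\kappa_0\|w\|_{(p)}^p\qquad\text{whenever }\|w\|_{(p)}\le\eta_0 .$$

*Proof.* The process $Gw$ is independent of $Z$, also under $\mathbb E_t$. By (G2), $|X|\,\|\Delta\|_{(2)}\le C\|\Lambda Gw\|_{(2)}$. The first claim follows from (G4), (G1) and $\mathbb E_t|X|^{-2}<\infty$.

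Let $\Lambda_Z=\mathrm{diag}(\lambda_j1_{\{Z_j>0\}})$, and write $|X|\Delta=\Lambda_ZGw+\Lambda\Psi$. We treat the two terms separately.

*The linear term.* By (G4), its contribution to $\mathbb E_t\|\Delta^\perp\|_{(p)}^p$ is exactly $\chi(p)\|w\|_{(p)}^p$, where
$$\chi(r)=\mathbb E_t\Big(\frac{|X\wedge X'|}{|X|^2}\Big)^r,\qquad X'=\Lambda_Z\zeta,$$
and $|X\wedge X'|$ is the area spanned by the two vectors. Condition on the signs of $Z$, and multiply the $j$th coordinates of both $X$ and $X'$ by an independent random sign, for every $j$. Lengths and areas do not change, and $X,X'$ become independent centred Gaussian vectors with a common covariance.

The operator from $\mathbb R^2$ to $\ell^2$ with these two columns has a law that is invariant under rotations of $\mathbb R^2$. Given its singular values $a,b>0$, we therefore have $|X\wedge X'|=ab$, while $|X|$ is distributed as $F(\omega)=(a^2\cos^2\omega+b^2\sin^2\omega)^{1/2}$ with $\omega$ uniform.

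Substitute $(\cos\omega',\sin\omega')=(a\cos\omega,b\sin\omega)/F(\omega)$. Then $d\omega'=ab\,F(\omega)^{-2}d\omega$ and $F(\omega)=ab/F(\omega'+\pi/2)$. This gives the classical identity
$$(ab)^{1-2t}\int_0^{2\pi}F(\omega)^{2t-2}d\omega=\int_0^{2\pi}F(\omega)^{-2t}d\omega .$$
Taking expectations shows that $\chi(1-2t)=1$. The ratio in the definition of $\chi$ is not constant, so Jensen's inequality gives $\chi(p)<1$.

*The remainder.* The coordinate $\Psi_j(x)$ is a 1-Lipschitz function of $(Gw(x))_j$, and it vanishes when $|(Gw(x))_j|\le|Z_j|$. Let $\Omega$ be the event that $\sup_x|(Gw(x))_j|>|Z_j|$ for some $j\le J$. Then $\mathbb P(\Omega)\le J\|w\|_{(1)}$, so $\mathbb P_t(\Omega)\le C(J\|w\|_{(p)})^{1/2}$. By (G2),
$$\|\Lambda\Psi\|_{(2)}\le C\|(\mathrm{Id}-\mathsf P_J)\Lambda Gw\|_{(2)}+C1_\Omega\|\Lambda Gw\|_{(2)} .$$
By (G3), (G4) and Cauchy–Schwarz, the remainder contributes at most
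$$C\Big\{\Big(\sum_{j>J}\lambda_j^2\Big)^{p/2}+\mathbb P_t(\Omega)^{1/2}\Big\}\|w\|_{(p)}^p .$$
Choose $J$ large and then $\eta_0$ small, and add the two contributions. ∎

The lemma carries over to a truncated layer. If $\mathsf P_mX\ne0$, then
$$\mathsf P_m(X+|X|\Delta)=\mathsf P_mX+|\mathsf P_mX|\Delta_m,\qquad\Delta_m=\frac{|X|}{|\mathsf P_mX|}\mathsf P_m\Delta .$$
Let $\Delta_m^\perp$ be the component of $\Delta_m$ orthogonal to $\mathsf P_mX$. It depends on $\Delta$ only through $\Delta^\perp$. Fix $\gamma\in(0,1/4)$ so that
$$\kappa:=\kappa_0\Big(\frac{1+\gamma}{1-2\gamma}\Big)^p<1 .$$
On the event $|X|\le(1+\gamma)|\mathsf P_mX|$, (G3) gives
$$\|\Delta_m\|_{(2)}\le(1+\gamma)\|\Delta\|_{(2)},\qquad\|\Delta_m^\perp\|_{(p)}\le(1+\gamma)\|\Delta^\perp\|_{(p)} .\tag{4.4}$$

## 5. Conclusion

We have shown that the weight scale decides whether a ReLU TNN pays for its depth in data. Below $s_-$, the learnable depth is proportional to the sample size. Between $s_-$ and $s_+$, one sample size serves for all depths. In that window, for $\alpha>1$, a truncated network retains this property if its width grows in proportion to its depth.

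Several questions remain open. Both Proposition 4.2 and Lemma 4.3 use $\theta<1/2$, and we do not know whether uniform consistency persists for $s\ge s_+$. At $s=s_-$ we prove only a sufficient condition. We have not optimised the exponent in Theorem 3.1, nor determined the sufficient width for $\alpha\le1$. Finally, our results are statistical and do not bound the cost of sampling. The measure $\widetilde{\mathbb P}$ is a natural proposal for a multilevel sampler at large depth.

## Appendix A. Proof of Proposition 4.1

We first record how estimates under $\widetilde{\mathbb P}$ pass to the event $\mathcal W$ of (4.2).

**Lemma A.1.** *Let $0\le i<j\le n$ and $B\in\mathcal F_j$, and suppose that $\widetilde{\mathbb P}(B\mid\mathcal F_i)\le\beta$ almost surely. Then $\widetilde{\mathbb P}(B\cap\mathcal W)\le C\min(j,n-i)^4\beta^{1/2}n^{-3/2}$.*

*Proof.* Condition on $\mathcal F_j$ and use (4.1). This gives the bound
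$$C(n-j+1)^{-3/2}\widetilde{\mathbb E}[(1+|W_j|)1_B]\le Cj^{1/2}\beta^{1/2}(n-j+1)^{-3/2},$$
and $n\le j(n-j+1)$.

Next put $k=n-i$. If $W_i\in[b,b+1)$, then $\mathcal W$ requires $W_n-W_i\le1-b$. This has probability at most $Ce^{-b/k}$, since $\widetilde{\mathbb E}e^{-(W_n-W_i)/k}\le\widetilde{\mathbb E}S^{-1}$. Applying (4.1) up to time $i$, and Cauchy–Schwarz afterwards, gives the bound
$$C(i+1)^{-3/2}\beta^{1/2}\sum_{b\ge0}(1+b)e^{-b/(2k)}\le Ck^2\beta^{1/2}(i+1)^{-3/2}.$$
Finally, $n\le k(i+1)$. ∎

*Proof of Proposition 4.1.* Take $p,\eta_0,\gamma,\kappa$ from Section 4.2 with $t=\theta$, and put $K=14/p$. Write $g=g_0+g_1r_*$, with constants $g_0\in\mathbb R$, $g_1>0$ and a function $1\le r_*\le2$. Let $M$ be a large parameter. Constants below do not depend on $M$.

We represent hidden layers in the form
$$u(x)=r(x)\big(\bar u+|\bar u|w(x)\big),\qquad w(x)\perp\bar u,\tag{A.1}$$
where $\bar u$ does not depend on $x$. The first two layers will encode $r_*$ in $r$. The next $n=D-3$ layers will preserve it, and the last hidden layer and the output will read it off.

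**Step 1: encoding.** On a ball, a Lipschitz function is uniformly within $1/M$ of a signed mixture of units $(\omega\cdot x+\beta)_+$, $|(\beta,\omega)|\le1$, of total variation at most $CM^C$ [2, Proposition 6]. Rounding the units to a fine net makes the mixture finite. Since Lipschitz functions are dense in $C(\mathsf X)$, there is a sum $\sum_{j\le J}a_j(\omega_j\cdot x+\beta_j)_+$ of such units within $1/(4M)$ of $r_*$. Let $Q\ge M$ bound both $J$ and $\sum|a_j|$. For Lipschitz $g$ we can take $Q\le CM^C$. We require $m_0\ge J$.

Only $n_0+1$ entries of each row of $G_1$ matter. With probability at least $\exp(-Q^C)$, the first $J$ rows reproduce these units to accuracy $c/(MQ)$. On that event
$$\|h\cdot v_1-r_*\|_\infty\le\frac1{2M},\qquad h=(0,a_1/\lambda_1,\dots,a_J/\lambda_J,0,\dots),$$
and $|h|\le Q^C$. By (G2) and (G4) applied to the other rows, we also have $\|v_1\|_{(2)}\le CQ$ with conditional probability at least $1/2$.

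Put $T=Q^{K+2}$. The Cameron–Martin inequality [3] states that $\mathbb P(\zeta\in h'+U)\ge e^{-|h'|^2/2}\mathbb P(\zeta\in U)$ for $h'\in\ell^2$ and symmetric measurable $U$. Apply it with $h'=Th/\lambda_1$ and $U=\{\|\zeta\cdot v_1\|_\infty\le2\|v_1\|_{(2)}\}$, which has probability at least $3/4$. With probability at least $\exp(-Q^C)$, we get $\|u_{2,1}-Tr_*\|_\infty\le T/(2M)+CQ$. Independently, with probability at least $1/2$, the other coordinates of $u_2$ have $\|\cdot\|_{(2)}$-norm at most $CQ$.

Thus, for large $M$ and with probability at least $\exp(-Q^C)$, the layer $u_2$ has the form (A.1) with
$$\bar u_0=(T,0,0,\dots),\qquad\|r_0-r_*\|_\infty\le1/M,\qquad\|w_0\|_{(p)}\le M^{-K}.$$

**Step 2: transport.** Condition on such a state, and number the next layers $1,\dots,n$. Propagate $\bar u$ without biases:
$$q_d=(0,\bar u_d)/|\bar u_d|,\qquad\bar u_{d+1}=|\bar u_d|\,\mathsf P_mX_{d+1}.$$
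If $\bar u_d=0$, let $q_d$ be any fixed unit vector. Define $W$ and $\widetilde{\mathbb P}$ from these $q_d$. A layer of the form (A.1) satisfies
$$v_d=r_d|\bar u_d|(q_d+w_d^+),\qquad w_d^+=\big((r_d|\bar u_d|)^{-1},w_d\big)\perp q_d .$$
Apply Lemma 4.3 to $w_d^+$, and let $\tau_{d+1}(x)$ be the component of $\Delta_m(x)$ along $\bar u_{d+1}/|\bar u_{d+1}|$. By homogeneity, as long as $\|\tau_{d+1}\|_\infty<1$, the next layer has the form (A.1) with
$$r_{d+1}=r_d(1+\tau_{d+1}),\qquad w_{d+1}=\Delta_m^\perp/(1+\tau_{d+1}).$$

Put $\langle d\rangle=1+\min(d,n-d)$ and $M_d=M+\langle d\rangle$. Let $H_d$ be the event that, for all $1\le j\le d$:

- (a) $|\bar u_j|\ge M_j^K$ and $|X_j|\le(1+\gamma/n)|\mathsf P_mX_j|$;
- (b) $\|\tau_j\|_\infty\le M_j^{-2}$ and $\|w_j\|_{(p)}\le M_j^{-2}$.

We show that $\widetilde{\mathbb P}(\mathcal W\cap H_n)\ge\frac14c_0n^{-3/2}$.

*Condition (a).* Applying (4.1) before and after time $d$ gives, for $z\ge0$,
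$$\widetilde{\mathbb P}(\mathcal W,\ W_d\le z)\le C(1+z)^3\langle d\rangle^{-3/2}n^{-3/2}.$$
Take $z=2K\log\langle d\rangle$, and sum over the $d$ with $\langle d\rangle\ge k$. For a large constant $k$, it follows that outside a subset of $\mathcal W$ of probability $\frac14c_0n^{-3/2}$ we have $e^{W_d/2}\ge(\langle d\rangle/k)^K$ for every $d$.

The second inequality in (a) is trivial for $m=\infty$. For $n\le m<\infty$, (4.3) and Hölder's inequality show that it fails for some $j$ with probability at most
$$C_rn(nm^{1-2\alpha})^r\le C_rm^{5/2-r(2\alpha-2)}n^{-3/2}.$$
For $\alpha>1$, large $r$ and $m\ge m_0$, this is at most $\frac14c_0n^{-3/2}$.

On the rest of $\mathcal W$ we have $|\bar u_d|\ge\frac T2e^{W_d/2}\ge\frac T2(\langle d\rangle/k)^K\ge M_d^K$ when $M$ is large. So (a) holds for all $j$ on a subset of $\mathcal W$ of probability at least $\frac12c_0n^{-3/2}$.

*Condition (b).* On $H_d$ we have $\|r_d/r_0-1\|_\infty\le C/M$. For large $M$ this gives $1/2\le r_d\le3$ and
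$$\|w_d^+\|_{(p)}^p\le\|w_d\|_{(p)}^p+2M_d^{-pK}\le\eta_0^p .$$
Lemma 4.3 and (4.4) therefore imply
$$\widetilde{\mathbb E}\big(\|w_{d+1}\|_{(p)}^p1_{H_{d+1}}\mid\mathcal F_d\big)\le\kappa\big(\|w_d\|_{(p)}^p+2M_d^{-pK}\big)1_{H_d}.\tag{A.2}$$

Fix $1\le d\le n$ and put $i=\max(0,d-\lceil M_d/2\rceil)$. Then $M_j\ge M_d/3$ for $i\le j\le d$. Iterate (A.2) from time $i$. If $i=0$, the initial term is at most $M^{-pK}\le CM_d^{-pK}$. If $i>0$, it is at most $\kappa^{M_d/2-1}\le CM_d^{-pK}$. In both cases
$$\widetilde{\mathbb E}\big(\|w_{d-1}^+\|_{(p)}^p1_{H_{d-1}}\mid\mathcal F_i\big)\le CM_d^{-pK}.$$

Let $B_d$ be the event that $H_{d-1}$ holds and that, at time $d$, (a) holds but (b) fails. By (4.4), this forces $\|\Delta\|_{(2)}\ge M_d^{-2}/4$ in layer $d$. The first claim of Lemma 4.3 and Markov's inequality give $\widetilde{\mathbb P}(B_d\mid\mathcal F_i)\le CM_d^{2p-pK}$. Since $\min(d,n-i)\le2M_d$ and $pK=14$, Lemma A.1 yields
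$$\sum_{d=1}^n\widetilde{\mathbb P}(B_d\cap\mathcal W)\le Cn^{-3/2}\sum_{d=1}^nM_d^{-2}\le\frac CMn^{-3/2}.$$
For large $M$ this proves the claim.

On $\mathcal W$ the density $d\mathbb P/d\widetilde{\mathbb P}$ is at least $\rho^ne^{-|\theta|}$. Hence, with conditional prior probability at least $c\rho^DD^{-3/2}$, hidden layer $D-1$ has the form $v=r|\bar u|(q+w^+)$ with
$$T/2\le|\bar u|\le2T,\qquad\|r-r_*\|_\infty\le C/M,\qquad\|w^+\|_{(2)}\le C/M .$$
In particular $\|v\|_{(2)}\le CT$.

**Step 3: decoding.** Let $\zeta$ be the first row of $G_D$. With probability at least $c$, we have $\zeta\cdot q\in[1,2]$ and $\|\zeta\cdot w^+\|_\infty\le C/M$. In that case
$$\Big\|\frac{u_{D,1}}{\lambda_1|\bar u|\,\zeta\cdot q}-r_*\Big\|_\infty\le\frac CM .$$
With further probability at least $c/(M^2T)$, the output weights $\xi_0,\xi_1$ are such that $\|\xi_0+\xi_1u_{D,1}-g\|_\infty\le C/M$.

The other units are independent of these choices. By (G2) and (G4),
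$$\mathbb E\Big\|\sum_{j>J'}\xi_ju_{D,j}\Big\|_\infty\le CT(J')^{1/2-\alpha},$$
which is at most $1/(2M)$ for some $J'\le Q^C$. This sum is then at most $1/M$ with probability at least $1/2$. For each $2\le j\le J'$, independently, we have $\|u_{D,j}\|_\infty\le CT$ and $|\xi_j|\le1/(MTJ')$ with probability at least $c/(MTJ')$.

Altogether $\|f-g\|_\infty\le C/M$ with conditional probability at least $\exp(-Q^C)$. Multiply the probabilities from the three steps, and take $M=C/\varepsilon$ with $C$ large. ∎

## Appendix B. Proofs of Consistency

The argument is Schwartz's testing argument [8, Chapter 6], applied after the first observation has been absorbed into the prior. Given $v_D$, the value $f(x)$ is $\mathcal N(0,|v_D(x)|^2)$. Hence
$$\mathbb E\big[e^{-(y_1-f(x_1))^2/(2\sigma^2)}\mid G_1,\dots,G_D\big]\le\sigma|v_D(x_1)|^{-1}.\tag{B.1}$$

*Proof of Theorems 3.1 and 3.3(1).* Put
$$\mu(df)=\rho^{-D}D^{3/2}e^{-(y_1-f(x_1))^2/(2\sigma^2)}\,\overline\pi_{D,m}(df).$$
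By (B.1) and Proposition 4.2, the total mass of $\mu$ is at most $C$. The posterior is proportional to $L(f)\mu(df)$, where $L(f)$ is the likelihood ratio of $f$ to $f_0$ for observations $2,\dots,N$.

Fix $\varepsilon,\delta\in(0,1)$, and let $\mathcal B=\{f:\int\min(1,|f-f_0|)d\nu>\varepsilon\}$. For real $z$,
$$\mathbb Ee^{-(z+\sigma\epsilon_1)^2}=(1+2\sigma^2)^{-1/2}e^{-z^2/(1+2\sigma^2)}.$$
The mean of the bounded variable $e^{-(y_i-f_0(x_i))^2}$ is therefore smaller by at least $c\varepsilon^2$ under any $f\in\mathcal B$ than under $f_0$. By Hoeffding's inequality, thresholding its average over $i\ge2$ gives a test $\varphi$ of $f_0$ against $\mathcal B$ with both error probabilities at most $e^{-c_1N\varepsilon^4}$. Consequently,
$$\mathbb E\Big[(1-\varphi)\int_{\mathcal B}L\,d\mu\Big]\le Ce^{-c_1N\varepsilon^4}.$$

Choose $g\in C(\mathsf X)$ with $\|g-f_0\|_{L^2(\nu)}\le\delta$, and let $U=\{\|f-g\|_\infty\le\delta\}$. Proposition 4.1 gives
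$$\mu(U)\ge c(g,\delta)\exp\{-(|y_1|+\|g\|_\infty+1)^2/(2\sigma^2)\}.$$
For $f\in U$ we have $\mathbb E|\log L(f)|\le C(N\delta^2+\delta\sqrt N)$. Apply Jensen's inequality to the normalised restriction of $\mu$ to $U$, and then Markov's inequality. We obtain $\int L\,d\mu\ge c(g,\delta)e^{-c_1N\varepsilon^4/2}$, except on an event of probability at most
$$\beta=C\varepsilon^{-4}\big\{\delta^2+\delta N^{-1/2}+(1+\|g\|_\infty^2)N^{-1}\big\}.$$
Combining these bounds,
$$\mathcal R(N,D,m)\le\varepsilon+e^{-c_1N\varepsilon^4}+\beta+\frac{C}{c(g,\delta)}e^{-c_1N\varepsilon^4/2}.\tag{B.2}$$
The right side does not involve $D$ or $m$. Let $N\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. In Theorem 3.3(1), the condition $m_N\to\infty$ ensures that eventually $m_N\ge m_0(g,\delta)$. For Lipschitz $f_0$, take $g=f_0$, $\delta=\varepsilon^3$ and $\varepsilon=N^{-c}$ with $c$ small. ∎

*Proof of Theorem 3.2(1).* Omit the factor $\rho^{-D}D^{3/2}$ from $\mu$, so that its mass is at most $1$. Then (B.2) holds with $c(g,\delta)\rho^DD^{-3/2}$ in place of $c(g,\delta)$. Under either hypothesis this is $e^{-o(N)}$, because $\rho=1$ when $s=s_-$. ∎

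## Appendix C. Proofs of Collapse

Write $v_d=v_d(x)$ and $\tilde v_d=v_d(x')$, and similarly for $u_d$. Primes on these vectors denote the next layer.

*Proof of Proposition 3.4(1).* Since $\mathbb E\log S<0$, there is a $p\in(0,1)$ with $\kappa_1=\mathbb ES^{p/2}<1$. Put $\delta=\tilde v-v$, $Y=Gv$ and $Y^*=G\delta$. Then
$$|\delta'|\le|\Lambda1_{\{Y>0\}}Y^*|+|\Lambda1_{\{|Y|\le|Y^*|\}}Y^*|,$$
with products taken coordinatewise. By the symmetry $(Y_j,Y_j^*)\mapsto(-Y_j,-Y_j^*)$, the first term has the law of $|\delta|\sqrt S$. As $|v|\ge1$, we have $\mathbb P(|Y_j|\le|Y_j^*|)\le C|\delta|^{1/2}$, so the second term has mean square at most $C|\delta|^{9/4}$. Hence there is an $\eta\in(0,1)$ such that $\mathbb E|\delta'|^p\le\frac{1+\kappa_1}2|\delta|^p$ whenever $|\delta|\le\eta$.

It follows that $\psi_d=\min(1,|\delta_d|/\eta)^p$ is a supermartingale. Put $U_d=|u_d|^p+|\tilde u_d|^p$, which satisfies
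$$\mathbb E(U_{d+1}\mid\mathcal F_d)\le\kappa_1(U_d+2).\tag{C.1}$$
Choose $R$ and $\kappa_2<1$ such that $1+\kappa_1(U+2)\le\kappa_2(1+U)$ for all $U>R$. When $U_d\le R$, the bound $|\delta'|\le|\Lambda G\delta|$ shows that $|\delta_{d+1}|\le\eta/2$ with probability at least $c$. So there is a $\kappa_3<1$ with $\mathbb E(\psi_{d+1}\mid\mathcal F_d)\le\kappa_3\psi_d$ on $\{U_d\le R\}$.

Let $n_d$ count the $i<d$ with $U_i\le R$. Both $\psi_d\kappa_3^{-n_d}$ and $(1+U_d)\kappa_2^{-(d-n_d)}3^{-n_d}$ are supermartingales. The second gives $\mathbb P(n_D\le cD)\le Ce^{-cD}$ for small $c$, and the first then gives $\mathbb E\psi_D\le Ce^{-cD}$. Given the hidden layers, $f(x)-f(x')$ is $\mathcal N(0,|\delta_D|^2)$. After reducing $c$,
$$\overline\pi_{D,m}(|f(x)-f(x')|>e^{-cD})\le Ce^{-cD}.\tag{C.2}$$

By (C.1), $\mathbb E|f(x_1)|^p\le C$. A union bound with (C.2) shows that $\max_i|f(x_i)|\le C$ with prior probability at least $1/4$, when $N\le D$ and $D$ is large. Thus $\int\mathcal L\,d\overline\pi_{D,m}\ge e^{-C(N+|y|^2)}$. As $\mathcal L\le1$, the claim follows from (C.2). ∎

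*Proof of Proposition 3.4(2).* It suffices to take $x=x_1$. Call a layer *dead* at an input if all its units vanish there.

With probability at least $c^m$, the first layer is dead on all of $\mathsf X$. Given this, the last hidden layer is also dead with probability $2^{-m}$, and then $f\equiv\xi_0$. Therefore
$$\int\mathcal L\,d\overline\pi_{D,m}\ge e^{-C(m+N+|y|^2)}.$$
By (B.1), it remains to prove that, uniformly in $m$,
$$\mathbb E[|v_D|^{-1};\,v_D\ne\tilde v_D]\le Ce^{-cD}.\tag{C.3}$$

From layer 1 onwards the vectors are non-negative, so their angle $\phi$ is at most $\pi/2$. Each further layer is dead at both inputs with probability at least $4^{-m}$, and after that the two trajectories coincide. This proves (C.3) for bounded $m$, so assume that $m$ is large.

Since $\mathbb E\log S>0$, there is a $p\in(0,1/2)$ with $\mathbb ES^{-p/2}<1$. Conditioning on the first active unit gives
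$$\mathbb P(0<|\mathsf P_mX|\le z)\le z\sum_j2^{-j}/\lambda_j=Cz.\tag{C.4}$$
By uniform integrability, $\mathbb E[|\mathsf P_mX|^{-p};\mathsf P_mX\ne0]\le\rho_1<1$ for large $m$.

Let $\mathcal A$ be the event that the next layer is dead at neither input, and let $\phi'$ be the angle between $u'$ and $\tilde u'$. We claim that there are $\eta,\kappa_4\in(0,1)$ such that $V(\phi)=\min(\phi,\eta)^p$ satisfies, for all large $m$,
$$\mathbb E[V(\phi');\mathcal A]\le\kappa_4V(\phi).\tag{C.5}$$

For $\phi\le\eta$, put $q=v/|v|$ and write $\tilde v$ as a positive multiple of $q+w$, with $w\perp q$ and $|w|=\tan\phi$. Apply Lemma 4.3 with $t=0$ to the constant map $w$. Let $\Omega$ be the event that $|X|\le(1+\gamma)|\mathsf P_mX|$ and $|\Delta|\le\gamma$. On $\Omega$, (4.4) gives $\phi'\le\frac{1+\gamma}{1-2\gamma}|\Delta^\perp|$. On all of $\mathcal A$ we have $\phi'\le\pi|\Lambda Gw|/|\mathsf P_mX|$. By (C.4) and Cauchy–Schwarz,
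$$\mathbb E[(\phi')^p;\mathcal A]\le\big(\kappa+C\,\mathbb P(\Omega^c)^{1/2}\big)\tan^p\phi .$$
Since $\mathbb P(\Omega^c)\to0$ as $m\to\infty$ and $\eta\to0$, this proves (C.5) for $\phi\le\eta$.

For $\phi>\eta$, the two normalised pre-activations of unit 1 are non-negatively correlated. With probability at least $c(\eta)>0$, both are so large relative to the other units that $\phi'\le\eta/2$. This completes the proof of (C.5).

Now define, for a constant $B\ge1$,
$$\Phi(v,\tilde v)=1_{\{v\ne\tilde v\}}\big\{V(\phi)+B|v|^{-p}+B|\tilde v|^{-p}\big\}.$$
There are three cases for the next layer.

- If it is dead at both inputs, the new value of $\Phi$ is $0$.
- It is dead at exactly one input with probability at most $2m2^{-m}\phi/\pi\le Cm2^{-m}V(\phi)$. The new value is then at most $1+2B$.
- On $\mathcal A$, the angle between $v'$ and $\tilde v'$ is at most $\phi'+\frac\pi2(|v'|^{-1}+|\tilde v'|^{-1})$. Moreover $|v'|\ge|v||\mathsf P_mX|$, and likewise for $\tilde v'$.

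For $v\ne\tilde v$, these bounds give
$$\mathbb E\Phi(v',\tilde v')\le\big(\kappa_4+C(1+2B)m2^{-m}\big)V(\phi)+(B+2)\rho_1\big(|v|^{-p}+|\tilde v|^{-p}\big).$$
Choose $B$ with $(B+2)\rho_1<B$. For large $m$, the expectation of $\Phi$ then contracts by a fixed factor in every layer. Since $\Phi\ge|v|^{-1}1_{\{v\ne\tilde v\}}$, this proves (C.3). ∎

*Proof of Theorems 3.2(2) and 3.3(2).* Under (A1), $|y|^2\le CN$ with probability tending to one, and on that event Proposition 3.4 applies. Integrating the triangle inequality over independent $x,x'\sim\nu$ gives
$$2\mathcal R(N,D_N,m_N)\ge\iint\min\{1,|f_0(x)-f_0(x')|\}\,\nu(dx)\nu(dx')-o(1).$$
The integral is positive because $f_0$ is not $\nu$-a.e. constant. ∎
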